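\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{On the Excess Risk of Causal and Anti-Causal Domain Adaptation:\\ a Short Proof for Parametric Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In unsupervised domain adaptation (UDA) and semi-supervised learning (SSL), a predictor is built from $m$ labelled source samples and $n$ unlabelled target samples. Wu, Gong, Manton, Aickelin and Zhu gave the order of the log-loss excess risk of the Bayes mixture predictor for both causal directions and each type of distribution shift. Their argument subtracts two refined Laplace expansions, which rest on three large-deviation lemmas, and then treats the shifts one at a time. We give a short, self-contained proof of their upper and lower bounds. Multiplying the likelihood by one random weight leaves the posterior unchanged and gives the expected likelihood a Gaussian envelope. Dominated convergence and Fatou's lemma then yield a single trace formula, from which every rate follows together with its leading constant. The proof covers continuous effects and unbounded parameter sets.
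\end{abstract}

\section{Introduction}

A learner often has labels from one population and must make predictions in another, where only features can be observed. How much each kind of data helps depends on how the data arise. \citet{scholkopf} observed that unlabelled features tend to help when the label causes the feature (anti-causal learning), but not when the feature causes the label (causal learning).

\citet{wu} made this quantitative for parametric models. Their main result has two halves. In causal learning the excess risk of the mixture predictor has order $1/m$ if the two domains share the labelling mechanism, and it is constant otherwise. In anti-causal learning each target-specific parameter costs $1/n$ and each shared parameter costs $1/(m+n)$.

Their proof writes the risk as the difference of two cumulative redundancies, each of logarithmic size. It therefore asks for the expansion of \citet{cb} with a remainder $o(1/(m\vee n))$. This leads to Laplace bounds on three events, a large-deviation lemma for each event, estimates on the complements, and a determinant computation for each shift. The route is also fragile, because the remainder need not be that small. For $m$ draws from $\mathcal N(\theta,1)$, with true value $0$ and prior $\mathcal N(0,1)$, the redundancy is
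\[
\tfrac12\log(m+1)-\frac{m}{2(m+1)}=\tfrac12\log m-\tfrac12+\frac1m+O(m^{-2}).
\]

This paper computes the one-step risk directly. We construct a statistic $V$ of constant order such that the likelihood ratio multiplied by $e^{-V}$ has an expectation that decays like a Gaussian in the rescaled parameter. This one bound controls the tails of the posterior and supplies the dominating function for its limit. The likelihood then has to be expanded at only one parameter value at a time. We need no expansion of the redundancy, no uniform control of an empirical Hessian and no block determinants.

\section{Related Work}

\noindent{\bf Domain Adaptation and Semi-Supervised Learning.}
\citet{castelli} measured the value of unlabelled data by Fisher information. The closest works are \citet{wu}, to whom the rates below are due, and \citet{zhu}, who treated SSL by the subtraction method just described. Traces of information matrices appear in both. \citet{yamazaki} studied the related problem of estimating one latent label from unlabelled data. Our contribution is the proof, and we do not claim the form of the answer as new.

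\smallskip\noindent{\bf Bayesian Prediction.}
For a single sample, \citet{komaki} and \citet{hartigan} expanded the predictive risk to higher order, using more derivatives of the model and of the prior. \citet{zhu} also points to a proof outline by \citet{clarke}. Our last step writes the predictive loss as the posterior average of the loss minus a Jensen gap. That decomposition is familiar from \citet{watanabe}.

\smallskip\noindent{\bf Posterior Asymptotics.}
Lemma~\ref{lem:post} is a two-sample Bernstein--von Mises theorem with moments, of the type due to \citet{bickel} and \citet{ih}. We prove it from scratch. Controlling a posterior by tests goes back to \citet{schwartz}. Tests derived from weak identifiability are used by \citet{cb}, and truncated scores by \citet[Chapter~10]{vdv}. Our weight $e^{-V}$ merges these two devices into the acceptance probability of one randomized test that works at all distances. \citet{ka} give short proofs of $1/n$ upper bounds for tempered posteriors, whereas the theorems here concern the ordinary posterior and are two-sided.

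\section{Preliminaries}

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $|\cdot|$ for the Euclidean norm. Constants $c,C>0$ may change from line to line and never depend on the sample sizes. The relation $a\asymp b$ means $cb\le a\le Cb$ for all large samples. Parameters are translated so that \emph{the true value is $0$}. Expectation under $\theta$ is $\E_\theta$, while $\E$, $o_P$ and $O_P$ refer to the true distribution. Sample spaces are separable metric spaces.

\subsection{Probability Basics}

We use the lemma of \citet{hoeffding}: if $|W|\le b$, then $\E e^{W}\le e^{\E W+b^2/2}$. It implies Hoeffding's inequality, $\mathbb P(|\Sigma|\ge t\sqrt m)\le2e^{-t^2/2}$, for a sum $\Sigma$ of $m$ independent centred variables bounded by $1$.

We use Fatou's lemma in the following form. If $W_i,W_i'\ge0$ and $(W_i')$ is uniformly integrable, then
\begin{equation}\label{eq:fatou}
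W_i=W_i'+o_P(1)\quad\Longrightarrow\quad \E W_i\ge\E W_i'-o(1).
\end{equation}
Indeed, $(W_i'-W_i)^+$ is at most $W_i'$ and tends to $0$ in probability, hence in mean.

\subsection{Fisher Information}

For a family of densities $q_\theta$, put $\ell_\theta=\log(q_\theta/q_0)$.

\begin{definition}[Regular Family]
The family is \emph{regular} if $\ell_\theta(z)$ is differentiable at $\theta=0$ for $q_0$-almost every $z$, its gradient $s$ there (the score) has finite Fisher information $I=\E[ss^\top]$, and
\begin{equation}\label{eq:kl}
\KL(q_0\|q_\theta)=\tfrac12\theta^\top I\theta+o(|\theta|^2).
\end{equation}
\end{definition}

\section{Problem Formulation}

The training set $D$ consists of $m$ source pairs drawn from $P_S(X,Y)$ and $n$ target features drawn from $P_T(X)$. For a fresh target pair $(X',Y')$, the excess risk of a predictor $Q$ under log-loss is
\[
\cR=\E\log\frac{P_T(Y'|X')}{Q(Y'|X',D)}.
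\]

\subsection{Causal Settings}

\begin{definition}[Causal Settings]
In each domain the joint density has one of two forms.
\begin{itemize}
\item \textbf{Causal learning ($X\to Y$):} it is $P_{\theta_X}(x)P_{\theta_{Y_x}}(y)$, with $x\in\{x_1,\dots,x_k\}$.
\item \textbf{Anti-causal learning ($Y\to X$):} it is $P_{\theta_Y}(y)P_{\theta_{X_y}}(x)$, with $y\in\{y_1,\dots,y_{k'}\}$ and $k'\ge2$.
\end{itemize}
Each listed parameter is a scalar. The effect may be discrete or continuous.
\end{definition}

\subsection{Parametric Models}

Each domain has two blocks of parameters, one for the cause and one for the mechanism that produces the effect. A shift condition specifies which blocks the domains share. Collect all parameters in $\theta\in\mathbb R^d$, listing the shared ones once. Let $\cS$ and $\cT$ be the sets of coordinates used by the source and by the target. Three families are involved:
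\begin{center}
\begin{tabular}{llll}
labelled source & $f_\theta(x,y)$ & parameter $\theta_\cS$ & information $I_s$\\
unlabelled target & $g_\theta(x)$ & parameter $\theta_\cT$ & information $I_t$\\
labelled target & $p_\theta(x,y)$ & parameter $\theta_\cT$ & information $I_{t,X,Y}$
\end{tabular}
\end{center}
Conditions on a family always refer to its own parameter. When families are combined, scores and information matrices are padded with zeros to dimension $d$.

\begin{assumption}[Data and Prior]\label{as:prior}
All observations are independent, and $0$ is an interior point of the parameter set. The prior has a density $\omega$ that is continuous and positive at $0$. In causal learning, distinct blocks are independent under the prior, as in \citet{wu}.
\end{assumption}

Let $L(\theta)=P_\theta(D)/P_0(D)$ be the likelihood ratio, and let $\Pi(d\theta)\propto\omega(\theta)L(\theta)\,d\theta$ be the posterior. From now on $Q$ is the \emph{mixture predictor}
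\begin{equation}\label{eq:Q}
Q(y|x,D)=\frac{\int p_\theta(x,y)\,d\Pi}{\int g_\theta(x)\,d\Pi}.
\end{equation}

\section{Main Results}

Table~\ref{tab} lists the rates. We first state one formula that contains all of them and then specialize it to the two causal directions. The proofs are in the Appendix.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|l|c|}
\hline
Setting & Shift & Shared & Order of $\cR$\\
\hline
$X\to Y$ & general shift, concept drift & at most $P(X)$ & constant\\
 & covariate shift, SSL & at least $P(Y|X)$ & $\frac km$\\
\hline
$Y\to X$ & general shift & nothing & $\frac{k'+1}{n}$\\
 & conditional shift & $P(Y)$ & $\frac{k'}{n}+\frac1{n\vee m}$\\
 & target shift & $P(X|Y)$ & $\frac1n+\frac{k'}{n\vee m}$\\
 & SSL & both & $\frac{k'+1}{n\vee m}$\\
\hline
\end{tabular}
\caption{The rates of \citet{wu}.}\label{tab}
\end{table}

\subsection{Characterization by Fisher Information}

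The following are Conditions 1--5 of \citet{wu}, stated for one family $q_\theta$. Their Condition 6 is not needed.

\begin{assumption}[Conditions on a Training Family]\label{as:reg}
For some $\lambda>0$ and some neighbourhood of $0$:
\begin{itemize}
\item \textbf{Condition 1.} On the neighbourhood, the densities have a common support, and $\ell_\theta(z)$ is twice continuously differentiable in $\theta$ for almost every $z$ in it.
\item \textbf{Condition 2.} The Fisher information is positive definite.
\item \textbf{Condition 3.} Along any sequence in the parameter set, $q_\theta\to q_0$ weakly only if $\theta\to0$.
\item \textbf{Condition 4.} $\E e^{-\lambda\ell_\theta}$ is bounded on the neighbourhood.
\item \textbf{Condition 5.} $\E e^{\lambda\partial_i\partial_j\ell_\theta}$ is bounded on the neighbourhood, for all $i,j$.
\end{itemize}
\end{assumption}

We have made the usual conventions explicit. Bounds on a neighbourhood are uniform, and the support is locally fixed.\footnote{The fixed support is used only in Lemma~\ref{lem:local}. It can be replaced by $\E s=0$, $I=-\E\nabla^2\ell_0$ and Condition 5 for both signs of $\lambda$, on which the original proof relies. Taylor's formula then gives \eqref{eq:kl}, and the mass outside the support of $q_0$ is $1-\E e^{\ell_\theta}=O(|\theta|^2)$, which does not affect the lemma.} Fisher information means $\E[ss^\top]$, which \citet{wu} use interchangeably with $-\E\nabla^2\ell_0$.

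Define
\[
H=mI_s+nI_t,\qquad J=I_{t,X,Y}-I_t,\qquad N_j=m\mathbf 1_{j\in\cS}+n\mathbf 1_{j\in\cT},\qquad N=\min_{j\in\cT}N_j .
\]
Thus $N_j$ counts the training samples whose law involves $\theta_j$.

\begin{theorem}[Trace Formula]\label{thm:trace}
Suppose that Assumption~\ref{as:prior} holds, that $f$ satisfies Assumption~\ref{as:reg}, and that $p$ and $g$ are regular. Let $m\to\infty$ in one of two regimes:
\begin{enumerate}
\item[(a)] $n=0$, and $\cS$ contains every coordinate;
\item[(b)] $m\asymp n^\alpha$ for some $\alpha>0$, and $g$ satisfies Assumption~\ref{as:reg}.
\end{enumerate}
Then
\[
\cR=\tfrac12\Tr(JH^{-1})+o(1/N).
\]
\end{theorem}

\subsection{Excess Risk in Causal Learning}

\begin{theorem}[Causal Learning]\label{thm:causal}
Let $X\to Y$, and suppose that Assumption~\ref{as:prior} holds.
\begin{itemize}
\item (General shift and concept drift) If the mechanism is not shared, then for all $m$ and $n$,
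\[
\cR=\sum_{i=1}^kP_T(x_i)\,\KL\Big(P_T(\cdot|x_i)\,\Big\|\int P_{\theta^t_{Y_{x_i}}}\,\omega(\theta)\,d\theta\Big),
\]
where $\theta^t_{Y_{x_i}}$ are the mechanism parameters of the target.
\item (Covariate shift and SSL) If the mechanism is shared and $f$ satisfies Assumption~\ref{as:reg}, then $\cR$ does not depend on $n$, and as $m\to\infty$,
\[
\cR=\frac{1+o(1)}{2m}\sum_{i=1}^k\frac{P_T(x_i)}{P_S(x_i)}\asymp\frac km .
\]
\end{itemize}
\end{theorem}

In SSL the sum equals $k$, so the risk is asymptotic to $k/(2m)$.

\subsection{Excess Risk in Anti-Causal Learning}

\begin{theorem}[Anti-Causal Learning]\label{thm:anti}
Let $Y\to X$. Suppose that Assumption~\ref{as:prior} holds, that $f$ and $g$ satisfy Assumption~\ref{as:reg}, and that $p$ is regular. Let $m\asymp n^\alpha$ for some $\alpha>0$, and let $n\to\infty$. Put $\kappa=0,\,1,\,k',\,k'+1$ for general shift, conditional shift, target shift and SSL, respectively. If $J_{jj}>0$ for all $j\in\cT$, then
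\[
\cR\asymp\frac{k'+1-\kappa}{n}+\frac{\kappa}{n\vee n^\alpha}.
\]
The upper bound holds without the condition on $J$. That condition is automatic if every label has positive probability given the target feature, almost surely.
\end{theorem}

Two of these hypotheses appear in the proof of \citet{wu} and not in their statement. The next two remarks account for them.

\begin{remark}[The condition on $J$]
The original proof takes $J$, or its two diagonal blocks, to be positive definite, which implies our condition. Some such condition is necessary. Let $Y\sim\mathrm{Ber}(\theta_Y)$ and $X=(Y,B)$, where $B\sim\mathrm{Ber}(\theta_{X_y})$ given $Y=y$, and let all three success probabilities range over $[1/4,3/4]$. Every condition listed by \citet{wu} holds. However, the label can be read off the feature, so $\cR=0$.
\end{remark}

\begin{remark}[Regularity of $p$]
The original proof uses $I_{t,X,Y}$ and applies its Laplace expansion to a sample containing the labelled pair $(X',Y')$. We ask only that the family of this pair be regular. In SSL this follows from Lemma~\ref{lem:local}, since $p=f$.

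For finite alphabets with locally fixed supports, it follows under every shift from Conditions 1 and 2 for $g_\theta(x)=\sum_yP_{\theta_Y}(y)P_{\theta_{X_y}}(x)$. By Condition 2, each class has positive weight and depends on its parameter. Varying $\theta_{X_y}$ alone shows that $P_{\theta_{X_y}}(x)$ is differentiable. Subtracting the values of $g_\theta(x)$ at two choices of $\theta_{X_y}$ shows the same for $P_{\theta_Y}(y)$. Then \eqref{eq:kl} follows by expanding the finite sum $\E[e^{\ell_\theta}-1-\ell_\theta]$.
\end{remark}

\section{Conclusions}

All the convergence rates in Table~\ref{tab} are values of $\frac12\Tr(JH^{-1})$. The causal direction and the shift determine only which samples inform which coordinates, and which coordinates matter for the label. The one global estimate behind the formula is the bound on the weighted likelihood in Lemma~\ref{lem:weight}. Like the original theorems, our results are asymptotic at a fixed parameter, and in the anti-causal case they require the target mixture to be identifiable. Models with label swapping would need a separate treatment.

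\appendix
\section{Appendix: Proofs}

\subsection{Local Expansion Lemma}

We first check that pointwise Taylor expansions may be integrated.

\begin{lemma}\label{lem:local}
A family satisfying Assumption~\ref{as:reg} is regular, and its score is centred with finite moments of all orders. For each real $\beta$ and each bounded vector function $\phi$, as $\theta\to0$,
\[
\E(\ell_\theta-s^\top\theta)^2=o(|\theta|^2),\qquad
\E e^{\beta\ell_\theta}=1+O(|\theta|^2),\qquad
\E_\theta\phi-\E\phi=\E[\phi s^\top]\theta+o(|\theta|).
\]
\end{lemma}

\begin{proof}
Call variables $W_\theta$ \emph{light} if $\E e^{\delta|W_\theta|}$ is bounded near $\theta=0$ for some $\delta>0$. By convexity, sums and averages of light variables are light. Condition 4 and $\E e^{\ell_\theta}\le1$ make $\ell_\theta$ light, and Condition 5 makes $(\partial_j^2\ell_\theta)^+$ light. For a small fixed $t$ of either sign, Taylor's formula along the coordinate vector $e_j$ gives
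\[
-t\,\partial_j\ell_\theta\le\ell_\theta-\ell_{\theta+te_j}+t^2\int_0^1(\partial_j^2\ell_{\theta+vte_j})^+\,dv .
\]
Hence $|\nabla\ell_\theta|$ is light. So are $|s|$ and $|\ell_\theta|/|\theta|\le\int_0^1|\nabla\ell_{v\theta}|\,dv$.

It follows that $\ell_\theta^2e^{|\beta\ell_\theta|}/|\theta|^2$ is uniformly integrable for small $\theta$. Pointwise we have $\ell_\theta=s^\top\theta+o(|\theta|)$ and $|e^x-1-x|\le x^2e^{|x|}$. This gives the first expansion, and also
\[
-\E\ell_\theta=\E[e^{\ell_\theta}-1-\ell_\theta]=\tfrac12\theta^\top I\theta+o(|\theta|^2).
\]
Comparing the two shows that $\E s=0$. The other two expansions follow from $e^{\beta\ell_\theta}=1+\beta\ell_\theta+O(|\theta|^2)$ in $L^1$.
\end{proof}

\subsection{Weighted Likelihood Lemma}

Until the end of Section~\ref{sec:trace} we work under the hypotheses of Theorem~\ref{thm:trace}, with large samples. In regime (a), terms coming from the target sample are absent. Put $M=\min_jN_j$. Then $M\to\infty$, and $m+n$ is bounded by a power of $M$. By Condition 2,
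\begin{equation}\label{eq:H}
c\,\diag(N_j)\preceq H\preceq C\,\diag(N_j).
\end{equation}
We identify $\theta$ with the rescaled parameter $h$, and set
\[
h=H^{1/2}\theta,\qquad \rho=|h|^2\wedge\sqrt M,\qquad U=\{|h|^2\le\sqrt M\}.
\]
By \eqref{eq:H}, $|\theta|\le C|h|/\sqrt M$ and $|\theta_\cT|\le C|h|/\sqrt N$. In particular, $\theta\to0$ uniformly on $U$.

\begin{lemma}\label{lem:weight}
There are a constant $a>0$ and a statistic $V=V(D)\ge0$ such that
\[
\E e^{V}\le C\qquad\text{and}\qquad\E\big[e^{-V}L(\theta)\big]\le e^{-2a\rho}\quad\text{for every }\theta.
\]
\end{lemma}

\begin{proof}
Consider the source family. We claim that some vector function $\phi$, with $|\phi|\le1$ and $\E\phi=0$, has a mean $\mu=\E_\theta\phi$ satisfying
\[
|\mu|\ge c\,(|\theta_\cS|\wedge1)\quad\text{for every }\theta.
\]
For large $K$ the matrix $\E[ss^\top\mathbf 1_{|s|\le K}]$ is positive definite. By Lemma~\ref{lem:local}, the mean of $s\mathbf 1_{|s|\le K}$ therefore moves by at least $c|\theta_\cS|$ on some ball $|\theta_\cS|<\eta$. The weak topology is metrizable, so by Condition 3 some weak neighbourhood of $f_0$ contains no $f_\theta$ with $|\theta_\cS|\ge\eta$. In other words, there are finitely many bounded continuous functions whose vector of means moves by at least a constant for all such $\theta$. Append them to $s\mathbf 1_{|s|\le K}$, centre and rescale. This proves the claim.

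Let $\Sigma$ be the sum of $\phi$ over the source sample, and put $V_s=\epsilon|\Sigma|^2/m$. Hoeffding's inequality, applied to each coordinate, gives $\E e^{V_s}\le C$ for a small fixed $\epsilon\in(0,1]$. Since $|\Sigma|^2/m\ge\mu^\top\Sigma-m|\mu|^2/4$, Hoeffding's lemma gives
\[
\E_\theta e^{-V_s}\le e^{\epsilon m|\mu|^2/4}\big(\E_\theta e^{-\epsilon\mu^\top\phi}\big)^m
\le e^{(\epsilon/4-\epsilon+\epsilon^2/2)m|\mu|^2}\le e^{-\epsilon m|\mu|^2/4}.
\]
Construct $V_t$ from the target sample in the same way, and let $V=V_s+V_t$. By independence, $\E e^V\le C$ and
\[
\E[e^{-V}L(\theta)]\le\E_\theta e^{-V}\le\exp\big\{-cm(|\theta_\cS|^2\wedge1)-cn(|\theta_\cT|^2\wedge1)\big\}.
\]
By \eqref{eq:H}, the exponent is at most $-2a(|h|^2\wedge M)$ for some $a>0$.
\end{proof}

\subsection{Posterior Moments Lemma}

Let $\nu=\Pi(\cdot\,|U)$ and $\Delta=H^{-1/2}\nabla_\theta\log L(0)$. Then $\E\Delta=0$ and $\E\Delta\Delta^\top=\Id$. Also $\E|\Delta|^4\le C$, by \eqref{eq:H} and because $\partial_j\log L(0)$ is a sum of $N_j$ independent centred terms with bounded fourth moments.

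\begin{lemma}\label{lem:post}
We have
\begin{gather}
\E\log\frac1{\Pi(U)}=o(1/N),\qquad \E\int|h|^4\,d\nu\le C,\label{eq:tails}\\
\int h\,d\nu=\Delta+o_P(1),\qquad\int hh^\top d\nu=\Delta\Delta^\top+\Id+o_P(1).\label{eq:moments}
\end{gather}
\end{lemma}

\begin{proof}
Write $w(h)=\omega(\theta)L(\theta)$. By Lemma~\ref{lem:local}, $\E L^{-1}$ and $\E L^2$ are bounded when $h$ stays in a bounded set.

\emph{Tails.} Consider
\[
A=\frac{\int e^{a\rho}w\,dh}{\int_{|h|\le1}w\,dh}
=e^V\cdot\int e^{a\rho-V}w\,dh\cdot\Big(\int_{|h|\le1}w\,dh\Big)^{-1}.
\]
Each of the three factors has bounded mean. For the first, this is Lemma~\ref{lem:weight}. By the same lemma, the mean of the second is at most
\[
\int e^{-a\rho}\omega(\theta)\,dh\le C\int_Ue^{-a|h|^2}dh+e^{-a\sqrt M}\sqrt{\det H}\le C.
\]
The third is at most $C\int_{|h|\le1}L^{-1}dh$ by Jensen's inequality. The arithmetic--geometric mean inequality now gives $\E A^{1/3}\le C$. By the definition of $A$,
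\[
\frac1{\Pi(U)}\le1+Ae^{-a\sqrt M},\qquad
\int|h|^4d\nu\le C\Big(\int e^{a|h|^2}d\nu\Big)^{1/3}\le CA^{1/3}.
\]
Since $\log(1+x)\le3x^{1/3}$ and $N$ is at most a power of $M$, this proves \eqref{eq:tails}.

\emph{Limit.} Fix $h$. By Lemma~\ref{lem:local}, the variable $\log L-h^\top\Delta$ has mean $-|h|^2/2+o(1)$ and variance $o(m|\theta_\cS|^2+n|\theta_\cT|^2)=o(1)$. Therefore
\[
\mathbf 1_Uw(h)-\gamma(h)=o_P(1),\qquad\text{where}\quad\gamma(h)=\omega(0)\,e^{h^\top\Delta-|h|^2/2}.
\]
Put $G=e^{-V-|\Delta|^2}$, so that $G\gamma\le\omega(0)e^{-|h|^2/4}$. The variable $G|\mathbf 1_Uw-\gamma|$ is bounded in $L^2$, so its mean tends to $0$ for each $h$. By Lemma~\ref{lem:weight}, that mean is at most $Ce^{-c|h|^2}$ for all $h$. Dominated convergence in $h$, together with $1/G=O_P(1)$, gives
\[
\int(1+|h|^2)\,|\mathbf 1_Uw-\gamma|\,dh=o_P(1).
\]
The function $\gamma$ is the $\mathcal N(\Delta,\Id)$ density times a factor that is at least $\omega(0)$, and $\Delta=O_P(1)$. Normalizing gives \eqref{eq:moments}.
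\end{proof}

\subsection{Proof of Theorem~\ref{thm:trace}}\label{sec:trace}

\begin{proof}
Let $q$ be either $p$ or $g$, with score $s$ and information $I$. Let $Z\sim q_0$ be independent of $D$, and put
\[
r_\theta=\frac{q_\theta(Z)}{q_0(Z)},\qquad r=\int r_\theta\,d\Pi,\qquad\bar r=\int r_\theta\,d\nu,\qquad\tau=\Tr(IH^{-1}).
\]
By \eqref{eq:Q}, $\cR$ is the value of $-\E\log r$ for $p$ minus its value for $g$. So it suffices to show that $-\E\log r=\tau/2+o(1/N)$.

Put $u=H^{-1/2}s(Z)$. Then $|u|\le C|s(Z)|/\sqrt N$ by \eqref{eq:H}. Since $Z$ is independent of $\Delta$, we have $\E|u|^2=\E(u^\top\Delta)^2=\tau$, and both $N|u|^2$ and $N(u^\top\Delta)^2$ are uniformly integrable.

Let $\psi(x)=x-1-\log x$, which is nonnegative and convex. For almost every $Z$, differentiability at $0$ gives, uniformly on $U$,
\[
r_\theta=1+u^\top h+o(|h|/\sqrt N),\qquad\psi(r_\theta)=\tfrac12(u^\top h)^2+o(|h|^2/N).
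\]
Integrating against $\nu$ and using \eqref{eq:moments},
\[
\bar r=1+u^\top\Delta+o_P(N^{-1/2}),\qquad
\int\psi(r_\theta)\,d\nu=\tfrac12(u^\top\Delta)^2+\tfrac12|u|^2+o_P(1/N).
\]
Because $\E r_\theta\le1$ for all $\theta$, we have $\E|r-\bar r|\le2\,\E\,\Pi(U^c)=o(1/N)$ by \eqref{eq:tails}. So $r$ has the same expansion as $\bar r$. Hence
\[
\psi(r)=\tfrac12(u^\top\Delta)^2+o_P(1/N),\qquad
\Gamma:=\int\psi(r_\theta)\,d\nu-\psi(\bar r)=\tfrac12|u|^2+o_P(1/N).
\]
Both $\psi(r)$ and $\Gamma$ are nonnegative. By \eqref{eq:fatou}, each has mean at least $\tau/2-o(1/N)$.

\emph{Lower bound.} Since $\E r\le1$, we have $-\E\log r\ge\E\psi(r)\ge\tau/2-o(1/N)$.

\emph{Upper bound.} Since $r\ge\Pi(U)\bar r$ and $\Gamma=\log\bar r-\int\log r_\theta\,d\nu$,
\[
-\E\log r\le\E\log\frac1{\Pi(U)}+\E\int\KL(q_0\|q_\theta)\,d\nu-\E\Gamma .
\]
By \eqref{eq:kl}, $\KL(q_0\|q_\theta)=\frac12h^\top\E[uu^\top]h+o(|h|^2/N)$ uniformly on $U$. By \eqref{eq:moments} and the fourth-moment bounds, $\E\int hh^\top d\nu\to2\,\Id$. The middle term is therefore $\tau+o(1/N)$, and the right side is at most $\tau/2+o(1/N)$.
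\end{proof}

\subsection{Proof of Theorem~\ref{thm:causal}}

\begin{proof}
The prior and the likelihood both factorize over the blocks. So the parameters of $P_S(X)$ and $P_T(X)$ cancel in \eqref{eq:Q}, and the target sample cancels with them. If the mechanism is not shared, the target mechanism does not occur in $L$. Its posterior then equals its prior, which gives the first formula.

If the mechanism is shared, the cancellation lets us treat $P_S(X)$ and $P_T(X)$ as known and take $n=0$. Then $\theta=(\theta_{Y_{x_i}})_{i\le k}$, and $g$ does not depend on $\theta$. The family $f$ still satisfies Assumption~\ref{as:reg}, and
\[
I_s=\diag\big(P_S(x_i)F_i\big),\qquad J=\diag\big(P_T(x_i)F_i\big),
\]
where $F_i$ is the Fisher information of $P_{\theta_{Y_{x_i}}}$. Condition 2 gives $P_S(x_i)F_i>0$. Regularity of $f$ along the $i$th axis is regularity of $P_{\theta_{Y_{x_i}}}$, so $p$ is regular too. Now apply Theorem~\ref{thm:trace}(a), with $H=mI_s$ and $N=m$.
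\end{proof}

\subsection{Proof of Theorem~\ref{thm:anti}}

\begin{proof}
Since $\KL(g_0\|g_\theta)\le\KL(p_0\|p_\theta)$, expansion \eqref{eq:kl} gives $J\succeq0$. Of the $k'+1$ coordinates in $\cT$, exactly $\kappa$ are shared. Together with \eqref{eq:H}, these facts give
\[
\Tr(JH^{-1})\asymp\sum_{j\in\cT}\frac{J_{jj}}{N_j},\qquad
\frac1N\le\sum_{j\in\cT}\frac1{N_j}=\frac{k'+1-\kappa}{n}+\frac\kappa{m+n}.
\]
As $m+n\asymp n\vee n^\alpha$, both bounds follow from Theorem~\ref{thm:trace}(b).

Finally, suppose that every label has positive conditional probability, and write $s^p,s^g$ for the scores of $p,g$. Differentiating $g_\theta=\sum_yp_\theta(\cdot,y)$ gives $s^g=\E[s^p|X]$, so $J_{jj}=\E\operatorname{Var}(s^p_j|X)$. If $J_{jj}=0$, then $s^p_j(x,y)=s^g_j(x)$ for all $y$ and almost all $x$. The score of $\theta_{X_y}$ vanishes on the other classes, and the score of $\theta_Y$ does not depend on $x$. In either case $s^g_j$ is constant. It is centred, so it is zero, contrary to Condition 2.
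\end{proof}

\end{document}
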